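# From Polynomial to Exponential Scan Time: Block Length and the Estimation of Large Dynamic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic causal modeling (DCM) infers directed connections among $d$ brain regions from task fMRI. Known sufficient conditions for identifiability use blocks of more than $d$ scans and concern noiseless data. We study how many noisy scans are needed, as $d$ grows, when each block must last at least $L$ scans. The setting is the deterministic bilinear model with bounded, uniformly stable dynamics, a fixed number of stimuli, a known hemodynamic response and white measurement noise. For every such network with all connections unknown, blocks longer than $d$ force a number of scans exponential in $d$, even with adaptive design. For networks that are driven, widely modulated and free of aliasing, and whose baseline connectivity carries a small dense Gaussian perturbation, the required number is $d^{\Theta(L/\log 2L)}$ for $1\le L\le 2d$. For these networks, rapid designs allow recovery of all connectivity parameters with polynomial scan time and computation. For isotropic Gaussian networks with at least two stimuli, when $L\to\infty$ and $L=d^{o(1)}$, we find the sharp threshold $d^{(\lambda_1+\lambda_2+o(1))rL/\log L}$. Here $r$ is the repetition time and $\lambda_1,\lambda_2$ are the relaxation rates of the two slowest experimental conditions.

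## 1 Introduction

Identifiability tells us whether perfect data would determine the parameters of a dynamical system. An experimenter also needs to know how much imperfect data will suffice, and how that amount depends on the design. For systems with many states and few inputs, these questions can have very different answers.

DCM is such a system: a few stimuli drive and modulate a network of regions, which is observed through the blood-oxygen-level-dependent (BOLD) signal [1]. The effect of design on DCM has been examined numerically, through model comparison [2] and profile likelihoods [3]. Fales, Song and Lazar [4] recently proved identifiability for Canonical DCM, in which the hemodynamics are a fixed convolution. Their Assumption (A1) asks that each block contain at least $d+1$ scans after its onset, and about $(m+1)(d+1)$ noiseless scans then suffice for $m$ stimuli. They leave shorter blocks and event-related designs open. Their underlying concern is whether estimates from noisy data replicate.

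Control theory gives reason for caution. Linear networks with few inputs can have exponentially ill-conditioned controllability Gramians [5, 6] and can require exponentially many samples to learn [7]. Modulating finitely many edges does not make a hard-to-control symmetric network easy to control [8]. Finite-sample bounds for switched systems with a minimum dwell time rely on process noise that excites the state [9], which deterministic DCM lacks. Sattar et al. [10] treat partially observed bilinear systems. Their sample size is exponential in a history length, which they take to be at least twice the state dimension in order to recover the system matrices.

We make three contributions for stable Canonical DCMs. First, we prove a lower bound on the number of scans for every network and every block length. Second, we match it, up to a constant in the exponent, for randomly perturbed networks that are driven, widely modulated and free of aliasing. The estimator is explicit and needs no starting values. Third, we find that constant for isotropic Gaussian networks with at least two stimuli and $1\ll L\le d^{o(1)}$.

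The exponential end of the lower bound extends the mechanism of [5–8]. To our knowledge, the dependence on block length, the matching upper bound and the sharp threshold are new.

Section 2 describes the mechanism informally. Section 3 gives the model and the estimator, Section 4 states the theorems, and Section 5 discusses their scope. Complete proofs are in the Supplementary Materials.

## 2 Motivating Example

The main simulations in [4] use two or six regions, a repetition time of 2 s and blocks of 10 scans. Suppose that this timing is kept while the network grows, and that activity relaxes at an illustrative rate of $\lambda=0.25$ Hz. During one 20 s block, the trace of earlier events shrinks by a factor $e^{-5}$. Each repetition of a transition between two conditions therefore produces almost the same transient. A smooth transient occupies few directions of $\mathbb R^d$, so the data say little about how the connectivity acts on the other directions.

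Further directions are reached through the trace of earlier blocks. Detecting that trace through a 20 s block takes about $e^{10}\approx22{,}000$ times more averaging. Through a 2 s block, the factor is about $e$.

Varying the duration of one earlier block multiplies the number of available directions by roughly $L$. To reach all $d$ directions, one must thus look back through about $\log d/\log L$ blocks, at a cost of $e^{2\lambda rL}$ each. This heuristic predicts $d^{2\lambda rL/\log L}$ scans, and Theorem 5 confirms it for large isotropic networks.

## 3 Methods

### 3.1 Model Specification

A *condition* is a vector $u\in\{0,1\}^m$ of stimulus indicators, and $u=0$ is rest. As in [4], the neural state $z(t)\in\mathbb R^d$ and the scans $y_1,\dots,y_n$ satisfy

$$
\dot z=A_{u(t)}z+\mathbf Cu(t),\qquad A_u=\mathbf A+\sum_{i=1}^m u_i\mathbf B_i, \tag{1}
$$

$$
y_j=\beta+\sum_{i=0}^j h_i z_{j-i}+\varepsilon_j,\qquad z_j=z(jr). \tag{2}
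$$

The errors $\varepsilon_j$ are independent $N(0,\sigma^2I)$. The sampled hemodynamic response $(h_i)$ is known, is not identically zero and decays exponentially, as the canonical response does. The unknowns are $\theta=(\mathbf A,\mathbf B_1,\dots,\mathbf B_m,\mathbf C,z_0,\beta)$.

In an *$L$-design*, $u(t)$ is constant between scans, and every block of constant condition except the last has at least $L$ scans. The case $L=1$ allows rapid event-related designs. A design is *adaptive* if the next condition may depend on the data so far and on independent randomization.

We use two assumptions on the dynamics, each for all conditions $u$.

- **(H1)** *Stability and boundedness.* $A_u+A_u^\top\preceq-2\gamma I$ with $\gamma>0$, and $\|A_u\|,\|\mathbf Cu\|,\|z_0\|\le M$.
- **(H2)** *No aliasing.* $\|A_u-A_u^\top\|\le2\omega$ with $\omega<\pi/r$.

Complex eigenvalues are allowed. Assumption (H2) keeps their frequencies below the Nyquist frequency.

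Norms are Euclidean or operator norms unless marked $F$ for Frobenius. The quantities $m,r,\sigma,h$ and the constants in our assumptions stay fixed as $d$ grows. The plain letters $c,C$ denote positive constants that depend only on these quantities and may change from line to line. "With high probability" means with probability tending to one as $d\to\infty$.

### 3.2 Design and Estimation Procedure

Put $\psi(\zeta)=(e^{r\zeta}-1)/\zeta$. The piecewise solution of (1), as in [4, Proposition 1], gives

$$
z_{j+1}=E_uz_j+p_u,\qquad E_u=e^{rA_u},\quad p_u=\psi(A_u)\mathbf Cu. \tag{3}
$$

A *trial* is a finite, possibly empty, sequence of blocks of at least $L$ scans each. For a unit vector $\xi$, let $\mu_T(\xi)$ be the largest value of $|\xi^\top z|$ over states $z$ reached from zero at the end of a trial of at most $T$ scans. It measures how strongly the direction $\xi$ can be excited.

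Given integers $T\ge L$, $S\ge4T$ and $R$, the procedure is as follows.

1. Pad each trial of at most $T+L$ scans with rest, to fill a slot of $2S$ scans. After one discarded slot of rest, present every slot $R$ times.
2. Average the repetitions and subtract the average for the empty trial, which removes $\beta$. Estimate the first $S$ neural states of each slot by least-squares deconvolution.
3. For each $u$, read off $\hat p_u$ as the state one scan into a block of $u$ started from rest. Estimate $E_u$ in (3) by least squares, using the end states of trials of at most $T$ scans and their successors under $u$.
4. Estimate $A_u$ by $\hat A_u=r^{-1}\log\hat E_u$ and $\mathbf Cu$ by $\psi(\hat A_u)^{-1}\hat p_u$. Rest and the single-stimulus conditions then give $\mathbf A,\mathbf B_i,\mathbf C$.

This is a single non-adaptive run, and the computation is polynomial in $n$ and $d$.

**Proposition 1.** *Assume (H1)–(H2) and $d\ge2$. Suppose that $\mu_T(\xi)\ge\delta$ for all unit $\xi$, where $0<\delta\le1$ and $T\ge L$. Then $S$ and $R$ can be chosen, knowing only $d,L,T,\delta$ and the fixed constants, so that the procedure uses*

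$$
n\le\delta^{-2}\{d(T+\log\delta^{-1})\}^{C}\exp\{CT\log(2L)/L\}
$$

*scans and, with probability at least $1-1/d$, estimates each of $\mathbf A,\mathbf B_i,\mathbf C$ to within $1/d$.*

## 4 Number of Scans Needed to Estimate Model Parameters

The first result involves no randomness in the network. Let $P_\theta$ be the law of the data.

**Theorem 2.** *Assume (H1), and let $k$ be the rank of $[\mathbf B_1,\dots,\mathbf B_m]$. For integers $N\ge C$ and $L\ge1$, put $\ell=\min(L,N)$. There is a subspace $V$ of dimension at most $N$ with the following property. If $\theta'$ satisfies (H1), has the same $\mathbf C,z_0,\beta$, and has $A'_u=A_u$ on $V$ for all $u$, then under every adaptive $L$-design*

$$
\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le Cn\exp\left\{-c\left(\frac{\ell\log N}{\log2\ell}+\frac N{k+1}\right)\right\}.
$$

Suppose that the hypothesis leaves $N+1$ entries free in some row of $\mathbf A$. A vector of length $\gamma/2$ supported on these entries can be chosen orthogonal to $V$. Adding it to that row preserves (H1) with adjusted constants, so Theorem 2 limits our ability to detect the change.

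In a fully connected model we can take $N=d-1$. Then **every design whose blocks all satisfy Assumption (A1) of [4] needs $e^{cd}$ scans**, for large $d$, to detect some change of fixed size. If the modulation has rank $o(d/\log d)$, no design of any block length has polynomial scan time.

An upper bound must exclude networks with weak modulation or with regions that the stimuli never reach. We use one more assumption and a random perturbation, in the manner of smoothed analysis [11].

- **(H3)** *Drive and widespread modulation.* For some $b>0$, one column of $\mathbf C$ has norm at least $b$, and one $\mathbf B_i$ satisfies $\min_t\|\mathbf B_i-tI\|_F^2\ge b^2d$.

For example, (H3) holds if a stimulus drives a single region and changes the self-inhibition of half of the regions by a fixed amount.

Call a matrix *Gaussian* if its entries are independent $N(0,1/d)$. A *perturbed network* is obtained from any parameter satisfying (H1)–(H3) by adding $\eta W$ to $\mathbf A$. Here $W$ is Gaussian and $\eta$ is fixed, with $0<3\eta<\min(\gamma,\pi/r-\omega)$. The matrices $\mathbf B_i$ and $\mathbf C$ are not perturbed.

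**Definition 3.** Consider random networks with $d\to\infty$, and sequences $L=L(d)$ and $n=n(d)$.

- *Recovery is possible* if the procedure of Section 3.2, using at most $n$ scans, estimates all of $\mathbf A,\mathbf B_i,\mathbf C$ to within $1/d$ with high probability.
- *Estimation fails* if, for every adaptive $L$-design of $n$ scans and every estimator $\hat{\mathbf A}$, with high probability
$$\|\hat{\mathbf A}-\mathbf A\|_F^2\ge0.99\,\|\mathbb E\mathbf A-\mathbf A\|_F^2 .$$
This must hold even when $\mathbf B_i,\mathbf C,z_0,\beta$ are known.

Failure thus means that no method, including exact posterior computation, reduces the squared error of the prior mean by more than one percent.

**Theorem 4.** *For perturbed networks and $1\le L\le2d$, there are constants $0<c<C$ such that estimation fails if $n\le d^{\,cL/\log2L}$, and recovery is possible if $n\ge d^{\,CL/\log2L}$.*

For these networks, polynomial scan time is attainable exactly when the minimum block length stays bounded. At $L=d+1$ the required number of scans is $e^{\Theta(d)}$.

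To locate the threshold exactly, consider *isotropic networks*

$$
\mathbf A=-a_0I+g_0W_0,\qquad \mathbf B_i=-a_iI+g_iW_i,
$$

with independent Gaussian $W_i$ and fixed $a_i\in\mathbb R$, $g_i>0$. The deterministic $\mathbf C$ and $z_0$ obey the bounds in (H1), and one column of $\mathbf C$ has norm at least $b$. Put

$$
a(u)=a_0+\sum_iu_ia_i,\qquad g(u)=\Big(g_0^2+\sum_iu_ig_i^2\Big)^{1/2}.
$$

We require $\sqrt2\,g(u)<\min\{a(u),\pi/r\}$ for all $u$, which gives (H1)–(H2) with high probability. The *relaxation rate* of condition $u$ is $a(u)-g(u)$. Let $\lambda_1\le\lambda_2$ be the two smallest of these $2^m$ rates, counted with multiplicity.

**Theorem 5.** *Consider isotropic networks with $m\ge2$. Suppose that $L\to\infty$ and $\log L=o(\log d)$, and put*

$$
\Lambda_*=(\lambda_1+\lambda_2)\,rL\,\frac{\log d}{\log L}.
$$

*For each fixed $\epsilon\in(0,1)$, estimation fails if $n\le e^{(1-\epsilon)\Lambda_*}$, and recovery is possible if $n\ge e^{(1+\epsilon)\Lambda_*}$.*

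The lower bounds confine all admissible trajectories to a thin neighborhood of one small subspace. The upper bounds have three steps. We first show that short products of the connectivity matrices, with few alternations, carry the driving input to a quantitatively spanning set. Polynomial approximation then converts these products into combinations of states reached by admissible trials. Finally we apply Proposition 1. For Theorem 5 we also show that each block can supply $L^{1-o(1)}$ times as many directions while losing essentially only its relaxation factor.

## 5 Discussion

Long blocks make identifiability easy to prove, but they make a large dense network exponentially expensive to estimate. Modulation combined with rapid switching removes this obstacle for the networks of Theorem 4. The matrices $A_u$ do not commute, so different orderings of the conditions excite different directions. The identifiability proof in [4] uses only $m+1$ long blocks, and a design can contain those together with rapid trials.

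The lower bounds use (2) only through the Gaussian noise and a uniform Lipschitz bound from neural trajectories to mean BOLD trajectories. They therefore hold for any fixed causal observation model with these properties. The divergence bound is proportional to $\sigma^{-2}$, so a polynomial gain in signal-to-noise ratio does not remove the exponential barrier.

The results are asymptotic in $d$, and the constants in Theorem 4 are not optimized. They do not argue against block designs for models with two or three regions. The upper bounds assume known hemodynamics and a dense random perturbation. Neural noise, as in stochastic DCM, supplies excitation that model (1) does not have. We have not determined the exact exponent for bounded $L$, or the sharp constant for $m=1$.

# Supplementary Materials

## A Standard Tools

We write $\Pi_V$ for orthogonal projection onto $V$, and $s_{\min}(X)=\min_{\|x\|=1}\|Xx\|$.

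**(F1)** For $q\le p$, the singular values of a $p\times q$ Gaussian matrix lie within $(\sqrt q+t)/\sqrt d$ of $\sqrt{p/d}$ with probability at least $1-2e^{-t^2/2}$ [12].

**(F2)** Let $W$ be Gaussian, and let $q_1,\dots,q_N$ be orthonormal, with $q_j$ a function of $Wq_1,\dots,Wq_{j-1}$. Then $[Wq_1,\dots,Wq_N]$ is Gaussian. Given this matrix, the restriction of $W$ to the orthogonal complement of the $q_j$ is Gaussian. This conditioning technique (see, e.g., [13]) follows by induction from rotational invariance. We say that $W$ has been *revealed* on the span of the $q_j$.

**(F3)** For a $d\times d$ Gaussian $W$ and fixed $k$, $\|W^k\|\le k+1+o(1)$ with high probability [14]. Also, $\|W\pm W^\top\|/2\to\sqrt2$ in probability, by convergence of the spectral edge of Wigner matrices.

**(F4)** (Bernstein–Walsh [15, §6.3].) Let $\Sigma\subset\mathbb C$ be compact with connected complement, and let $O\supset\Sigma$ be open. Every bounded holomorphic $f$ on $O$ is within $Ce^{-cj}\sup_O|f|$, uniformly on $\Sigma$, of a polynomial of degree at most $j$. The constants depend only on $\Sigma$ and $O$.

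Under (H1)–(H2), the numerical range of each $A_u$ lies in

$$\Omega_0=\{-M\le\operatorname{Re}\zeta\le-\gamma,\ |\operatorname{Im}\zeta|\le\omega\}.$$

Fix closed rectangles $\Omega_1,\Omega_2$ in the strip $|\operatorname{Im}\zeta|<\pi/r$, each containing its predecessor in its interior. On this strip, $e^{r\zeta}$ is injective and $\psi$ has no zeros. Since $\|(\zeta-A_u)^{-1}\|\le1/\operatorname{dist}(\zeta,\Omega_0)$, Cauchy's formula gives, for $f$ holomorphic near $\Omega_1$,

$$
\|f(A_u)\|\le C\max_{\Omega_1}|f|. \tag{A.1}
$$

Finally, let $e_D(x)=\sum_{j\le D}x^j/j!$. From $j!\ge(j/e)^j$ we have

$$
\sum_{j>D}x^j/j!\le2^{-D}\qquad(0\le x\le D/(2e)). \tag{A.2}
$$

## B Detailed Proofs

### B.1 Proof of Proposition 1

**Step (i): counting trials.** Let $Q$ be the number of trials of at most $T+L\le2T$ scans. A window of $L$ scans contains at most one block boundary. Recording its position and the next condition in each window gives $\log Q\le CT\log(2L)/L$.

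**Step (ii): deconvolution.** Let $H=(h_{j-i})$, with $0\le j<2S$, $0\le i<S$ and $h_j=0$ for $j<0$. The function $\hat h(w)=\sum h_jw^j$ is holomorphic near the closed unit disc and is not identically zero. Hence, for large $S$, the part of the unit circle where $|\hat h|<S^{-C}$ has normalized measure at most $1/(2S)$.

A polynomial $q$ with $S$ coefficients satisfies $\|q\|_\infty^2\le S\|q\|_2^2$ on the circle. That part therefore carries at most half of $\|q\|_2^2$, and $\|\hat hq\|_2\ge S^{-C}\|q\|_2/\sqrt2$. The coefficients of $\hat hq$ of index at least $2S$ have norm at most $Ce^{-cS}\|q\|_2$. Thus $s_{\min}(H)\ge S^{-C}$.

Fix a trial, and let $z^\circ_j$ be the states it produces from zero when followed by rest. By (H1), $\|z^\circ_j\|\le Ce^{-cj}$ for $j\ge S$. In the actual run, the state is always bounded and is $O(e^{-cS})$ during the $S$ scans before each retained slot. The mean signal in the slot is therefore $\beta+Hz^\circ+O(e^{-cS})$, where $H$ acts on the time index.

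The averaged noise has expected squared norm $2SQd\sigma^2/R$, summed over all slots and scans. By Markov's inequality, with probability at least $1-1/d$ every estimated state has error at most

$$\Delta=S^C\big(e^{-cS}+d\sqrt{Q/R}\big).$$

**Step (iii): regression.** Let $Z$ have as columns the end states of trials of at most $T$ scans. By hypothesis, $s_{\min}(Z^\top)\ge\delta$. Appending a block of $u$ to each trial gives the successors $Z_u^+=E_uZ+p_u\mathbf1^\top$. If $\sqrt Q\Delta\le\delta/2$, the estimate $\hat E_u=(\hat Z_u^+-\hat p_u\mathbf 1^\top)\hat Z^\dagger$ has error at most $C\sqrt Q\Delta/\delta$.

By (A.1), the resolvent of $E_u$ is bounded on the boundary of $e^{r\Omega_2}$. Cauchy's formula and the resolvent identity show that the principal logarithm is $C$-Lipschitz within distance $c$ of $E_u$, and $\log E_u=rA_u$. In the same way, $1/\psi$ is $C$-Lipschitz near $A_u$. All parameter errors are thus at most $C\sqrt Q\Delta/\delta$ once this quantity is small.

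It is at most $1/d$, and small enough, for $S=\lceil C(T+\log(d/\delta))\rceil$ and $R=\lceil\delta^{-2}(dSQ)^C\rceil$. The run has $n=2S(1+RQ)$ scans, which gives the claim. ∎

### B.2 Proof of Theorem 2

Let $\Phi_K$ be the maximum of $\prod_{i=1}^K\|E_{u_i}^L\|$ over sequences in which consecutive conditions differ. By (H1), $\|e^{tA_u}\|\le e^{-\gamma t}$, so $\Phi_K\le e^{-\gamma rLK}$.

**Lemma S1.** *Assume (H1), and let $D\ge K\ge1$. There is a subspace $V$ such that under every $L$-design*

$$\sup_t\operatorname{dist}(z(t),V)\le C(e^{-cD}+\Phi_K).$$

*It is spanned by a list of at most $C2^{mK}\binom{D+K}K$ vectors. Each is $z_0$, some $\mathbf Cu$, or a fixed linear combination of earlier vectors and their images under the $A_u$. Moreover, $\dim V\le(k+m+1)(2D+1)$.*

**Proof.** The equilibrium $x_u=\int_0^\infty e^{tA_u}\mathbf Cu\,dt$ has norm at most $M/\gamma$. Put $t_*=D/(2eM)$ and $\tilde x_u=\int_0^{t_*}e_D(tA_u)\mathbf Cu\,dt$. By (A.2), $\|x_u-\tilde x_u\|\le Ce^{-cD}$. Let $V$ be spanned by the vectors $A_u^j\mathbf Cu$ with $j\le D$, and by

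$$
A_{u_1}^{j_1}\cdots A_{u_K}^{j_K}v,\qquad j_1+\dots+j_K\le D,\quad v\in\{z_0\}\cup\{\tilde x_u\}_u .
$$

This list has the stated size and form. It lies in $\sum_{j\le2D}\mathbf A^j\mathcal K$, where $\mathcal K$ is spanned by $z_0$ and the ranges of $\mathbf C$ and the $\mathbf B_i$. This gives the last claim.

At time $t$, let the current condition $u_0$ have lasted for time $t_0$. Let $u_1,\dots,u_J$ be the earlier blocks in reverse order, with durations $t_i\ge rL$. Write $x^{(j)}=x_{u_j}$ and $x^{(J+1)}=z_0$. Solving block by block gives

$$
z(t)=x^{(0)}+\sum_{j=0}^Je^{t_0A_{u_0}}\cdots e^{t_jA_{u_j}}\big(x^{(j+1)}-x^{(j)}\big).
$$

The terms with $j\ge K$ have total norm at most $C\Phi_K$. A term with $j<K$ and $t_0+\dots+t_j>t_*$ has norm at most $Ce^{-cD}$.

In each remaining term, replace the product by its Taylor polynomial of total degree $D$. Replace each $x_u$ by $\tilde x_u$, including $x^{(0)}$. The results lie in $V$, and by (A.2) each error is at most $Ce^{-cD}$. There are at most $D+1$ such errors, and this factor is absorbed by decreasing $c$. ∎

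**Proof of Theorem 2.** Let $\theta'$ agree with $\theta$ on this $V$. Under a common input, the difference $e=z'-z$ satisfies

$$\dot e=A'_ue+(A'_u-A_u)z,\qquad e(0)=0.$$

Hence $\|e(t)\|\le(2M/\gamma)\sup_t\operatorname{dist}(z(t),V)$. Since $h$ is summable, the conditional means of each scan given the past differ by at most $C(e^{-cD}+\Phi_K)$. The chain rule for relative entropy gives, for every adaptive design,

$$
\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le Cn(e^{-cD}+\Phi_K)^2. \tag{B.1}
$$

It remains to choose $K$ and $D$.

- If $L\le\sqrt N$, take $K=\max\{1,\lfloor c_1\log N/\log2L\rfloor\}$ and $D=KL$. For small $c_1$, the list has at most $C(2^{m+1}eL)^K\le C'\sqrt N\le N$ vectors.
- If $L>\sqrt N$, take $K=1$ and $D=\lfloor c_1\ell\rfloor$. The list has at most $N$ vectors, and $\ell\log N/\log2\ell\le2\ell$.

In both cases, (B.1) is at most $Cn\exp(-c\ell\log N/\log2\ell)$.

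Alternatively, take $K=D=\lfloor N/(3(k+m+1))\rfloor$, or $V=\{0\}$ if this integer is zero. Then $\dim V\le N$, and the divergence is at most $Cne^{-cN/(k+1)}$. The better of the two subspaces proves the theorem. ∎

### B.3 Proof of Theorem 4

**Lemma S2.** *Consider perturbed or isotropic networks. Suppose that the list in Lemma S1 has at most $d/200$ vectors, and that the right side of (B.1) tends to zero in probability. Then estimation fails.*

**Proof.** Write $\mathbf A=\mathbb E\mathbf A+\eta W$, with $\eta=g_0$ in the isotropic case. Condition on the $\mathbf B_i$, and reveal $W$ on the vectors of the list in order. Let $\mathcal G$ be the resulting information, which determines $V$.

Define $\theta'$ using $W'=W\Pi_V+\tilde W\Pi_{V^\perp}$, where $\tilde W$ is an independent copy of $W$. By (F2), $\theta'$ has the law of $\theta$ and is independent of $W\Pi_{V^\perp}$ given $\mathcal G$. Both parameters satisfy (H1), with adjusted constants, with high probability. By (B.1) and Pinsker's inequality, the expected total variation distance between $P_\theta$ and $P_{\theta'}$ tends to zero.

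We may therefore suppose that $\hat{\mathbf A}$ is computed from data generated by $\theta'$. Given $\mathcal G$ and those data, $(\hat{\mathbf A}-\mathbf A)\Pi_{V^\perp}$ has at least $0.995d^2$ independent normal coordinates of variance $\eta^2/d$. A noncentral chi-squared variable stochastically dominates the central one. Thus $\|\hat{\mathbf A}-\mathbf A\|_F^2\ge0.994\eta^2d$ with high probability, while $\|\mathbb E\mathbf A-\mathbf A\|_F^2=(1+o(1))\eta^2d$. ∎

In the next two lemmas, $\eta>0$ is fixed and $B$ is a deterministic matrix with $\|B\|\le C$ and $\min_t\|B-tI\|_F^2\ge b^2d$.

**Lemma S3.** *There is $c_0>0$ with the following property. Let $f,\dim V\le c_0d$, and let $G=\bar G+\eta\Gamma$. Here $\Gamma$ is a $d\times f$ Gaussian matrix, $V$ and $\bar G$ are deterministic, and $\|\bar G\|\le C$. Then $s_{\min}(\Pi_{V^\perp}[G,BG])\ge c$ with probability at least $1-Ce^{-cd}$.*

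**Proof.** Fix a unit vector $(x,y)\in\mathbb R^{2f}$. The normal vector $Gx+BGy$ has covariance

$$\frac{\eta^2}{d}\sum_j(x_jI+y_jB)(x_jI+y_jB)^\top .$$

This matrix has norm at most $C/d$. Its trace is at least $c$, because

$$\|x_jI+y_jB\|_F/\sqrt d\ge\max\{b|y_j|,\ |x_j|-C|y_j|\}\ge c(x_j^2+y_j^2)^{1/2}.$$

It therefore has at least $c_2d$ eigenvalues exceeding $c_2/d$, for some $c_2>0$. If $c_0\le c_2/2$, interlacing leaves at least $q=\lfloor c_2d/2\rfloor$ such eigenvalues after compression to $V^\perp$. Bounding the density in these directions gives

$$\Pr\{\|\Pi_{V^\perp}(Gx+BGy)\|\le2t\}\le(Ct)^q\le e^{-q}$$

for a small constant $t$.

By (F1), $\|[G,BG]\|\le C'$ except with probability $2e^{-cd}$. A $(t/C')$-net of the unit sphere has at most $(3C'/t)^{2f}\le e^{q/2}$ points when $c_0$ is small. A union bound gives $s_{\min}\ge t$. ∎

Words of logarithmic length in generic matrices are known to span the full matrix algebra [16]. We need a quantitative statement about their action on vectors, with few alternations between letters. The bookkeeping resembles the staircase argument for linear systems in [7].

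**Lemma S4.** *Let $P=\bar P+\eta W$, where $W$ is Gaussian, $\bar P$ is deterministic and $\|\bar P\|\le C$. Let $U\ne\{0\}$ be a deterministic subspace, and put $K=1+\log(d/\dim U)/\log2L$. With probability at least $1-C/d$, for every unit $\xi$ there is a product $w$ of at most $CKL$ factors from $\{P,B\}$, at most $CK$ of them equal to $B$, such that*

$$\|\Pi_Uw^\top\xi\|\ge d^{-C}e^{-CKL}.$$

**Proof.** Call a subspace $V$ *$(k,l,Q)$-controlled* if, for all $\xi$,

$$\|\Pi_V\xi\|\le Q\max_w\|\Pi_Uw^\top\xi\|,$$

where $w$ ranges over products of at most $l$ factors, at most $k$ of them $B$. Thus $U$ is $(0,0,1)$-controlled.

If $\|Y\|\le C$ and the nonzero singular values of $\Pi_{V^\perp}Y$ are at least $s\in(0,1]$, then

$$
\|\Pi_{V+\operatorname{range}Y}\,\xi\|\le\|\Pi_V\xi\|+s^{-1}\|Y^\top\Pi_{V^\perp}\xi\|\le Cs^{-1}\big(\|\Pi_V\xi\|+\|Y^\top\xi\|\big). \tag{B.2}
$$

Suppose that $X$ has orthonormal columns in a controlled subspace. Then $\|(PX)^\top\xi\|$ and $\|(BPX)^\top\xi\|$ are bounded by applying the definition to $P^\top\xi$ and $P^\top B^\top\xi$. We use (B.2) on the event $\|W\|\le3$.

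**Step (i): growth.** We proceed in rounds. A round starts with a $(k,l,Q)$-controlled orthogonal sum $V=R\oplus F$. The matrix $W$ has been revealed exactly on $R$, the revealed values determine $V$, and $\dim R\le f:=\dim F$. Initially $R=\{0\}$ and $F=U$.

Put $V_0=V_0^+=V$ and $F_0=F$. For $t=0,\dots,L-1$, take an orthonormal basis $X_t$ of $F_t$, reveal $G_t=PX_t$, and set

$$
V_{t+1}=V_t+\operatorname{range}G_t,\qquad F_{t+1}=V_{t+1}\ominus V_t,\qquad V^+_{t+1}=V_t^++\operatorname{range}[G_t,BG_t].
$$

The space $F_t$ is orthogonal to everything revealed before. By (F2), Lemma S3 applies conditionally, with the subspace $V_t^+\supseteq V_t$. It gives

$$s_{\min}\big(\Pi_{(V_t^+)^\perp}[G_t,BG_t]\big)\ge c,\qquad\text{and hence}\qquad s_{\min}(\Pi_{V_t^\perp}G_t)\ge c.$$

By (B.2) and induction, $V_t$ is $(k,l+t,C^tQ)$-controlled and $V_t^+$ is $(k+1,l+t+1,C^tQ)$-controlled. A whole round thus uses only one additional factor $B$.

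After step $t$, the revealed space is $V_t$, of dimension $\dim R+(t+1)f$. The unrevealed part $V_{t+1}^+\ominus V_t$ has dimension $(t+2)f$, which is at least as large. The next round starts from $V=V_L^+$ and $R=V_{L-1}$, with $f$ multiplied by $L+1$.

Stop as soon as the unrevealed part has dimension at least $c_0d/2$, possibly at the outset or within a round. Until then, $f\le\dim V_t^+\le c_0d$, as Lemma S3 requires. There are at most $2K$ rounds and at most $d$ steps, so the total failure probability is at most $Cde^{-cd}$.

**Step (ii): completion.** We now have a $(CK,CKL,e^{CKL})$-controlled space $V=R\oplus F$ with $\dim F\ge c_0d/2$. Reveal $PX$ for an orthonormal basis $X$ of $F$. In an orthonormal basis of $V^\perp$, the matrix $\Pi_{V^\perp}PX$ has independent normal entries of variance $\eta^2/d$.

Fix a square submatrix of maximal size. Each of its columns is within $d^{-5/2}$ of the span of the others with probability at most $Cd^{-2}$. Its least singular value is therefore at least $d^{-3}$, except with probability $C/d$.

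On this event, adding $\operatorname{range}PX$ to $V$ either fills $\mathbb R^d$ or supplies a new unrevealed part of the same dimension as $F$. By (B.2), it multiplies $Q$ by at most $Cd^3$. After at most $2/c_0$ such steps, $\mathbb R^d$ is $(CK,CKL,d^Ce^{CKL})$-controlled. This is the claim. ∎

The next lemma passes from matrix products to admissible trials. For $f$ holomorphic near $\Omega_2$, write $\|f\|=\max_{\Omega_2}|f|$.

**Lemma S5.** *Assume (H1)–(H2). For conditions $u_1,\dots,u_k$, functions $f_i$ holomorphic near $\Omega_2$, an integer $D\ge1$ and a unit vector $\xi$,*

$$
\big|\xi^\top f_k(A_{u_k})E_{u_k}^L\cdots f_1(A_{u_1})E_{u_1}^Lp_{u_1}\big|
\le C^k\prod_i\|f_i\|\,\Big(C^D\mu_{kL+D+1}(\xi)+e^{-cD}\prod_i\|E_{u_i}^L\|\Big).
$$

**Proof.** The annular sector $\Sigma=e^{r\Omega_1}$ has connected complement. Apply (F4) to $f_i(r^{-1}\log w)$ and take differences of successive approximations. This gives $f_i(\zeta)=\sum_{j\ge0}q_{ij}(e^{r\zeta})$ on $\Omega_1$, where $\deg q_{ij}\le j$ and $\max_\Sigma|q_{ij}|\le Ce^{-cj}\|f_i\|$.

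By (A.1), $\|q_{ij}(E_u)\|\le Ce^{-cj}\|f_i\|$. Since $\Sigma$ contains a disc, Cauchy's estimates bound the sum of the absolute coefficients of $q_{ij}$ by $C^{j+1}\|f_i\|$.

Expand the product over $(j_1,\dots,j_k)$. Summing the geometric bounds over $\sum j_i>D$ gives the second term in the claim. There are at most $2^{D+k}$ other tuples. Together they form a combination, with absolute coefficient sum at most $C^{D+k}\prod\|f_i\|$, of vectors

$$E_{u_k}^{n_k}\cdots E_{u_1}^{n_1}p_{u_1},\qquad n_i\ge L,\quad\sum n_i\le kL+D.$$

By (3), such a vector is the difference of the end states of the trials with block lengths $(n_1+1,n_2,\dots,n_k)$ and $(n_1,\dots,n_k)$. Its inner product with $\xi$ is at most $2\mu_{kL+D+1}(\xi)$ in absolute value. ∎

**Proof of Theorem 4.** Put $\Lambda=L\log d/\log2L$. Then $\Lambda\ge\log d$, and $\Lambda\ge L/3$ because $L\le2d$. On the event $\|W\|\le3$, the network satisfies (H1)–(H2) with adjusted constants.

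For failure, use the first two choices of $K,D$ in the proof of Theorem 2, with $N=\lfloor d/200\rfloor$. The right side of (B.1) is at most $Cne^{-c\Lambda}$. Lemma S2 applies when $n\le e^{c\Lambda/2}$.

For recovery, let $v=\mathbf Cu_1$ be the column and $\mathbf B_i$ the matrix given by (H3). Apply Lemma S4 with $P=\mathbf A$, $B=\mathbf B_i$ and $U=\operatorname{span}v$. Here $KL\le4\Lambda$.

Expand each factor $\mathbf B_i$ as $A_{e_i}-A_0$, where $e_i$ is the condition with only stimulus $i$ present. This gives at most $2^{CK}$ terms. With high probability, every unit $\xi$ therefore admits a product with

$$
|\xi^\top A_{u_k}^{n_k}\cdots A_{u_2}^{n_2}v|\ge e^{-C\Lambda},\qquad k\le CK,\quad\sum n_j\le C\Lambda .
$$

This is the left side of Lemma S5 for $f_1(\zeta)=e^{-rL\zeta}/\psi(\zeta)$ and $f_j(\zeta)=\zeta^{n_j}e^{-rL\zeta}$, $j\ge2$. These functions satisfy $C^k\prod\|f_j\|\le e^{C\Lambda}$.

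Take $D$ to be a large multiple of $\Lambda$, so that the second term in Lemma S5 is at most half of the left side. Then $\mu_T(\xi)\ge e^{-C\Lambda}$ for all unit $\xi$, with $T=\lceil C\Lambda\rceil$. Proposition 1 gives recovery from $e^{C\Lambda}$ scans. ∎

### B.4 Proof of Theorem 5

Put $x(u)=(g_0,u_1g_1,\dots,u_mg_m)/g(u)$. These unit vectors span $\mathbb R^{m+1}$, and any two distinct ones have inner product in $(0,1)$. We have $A_u=-a(u)I+g(u)G_u$, where $G_u=\sum_ix_i(u)W_i$ is Gaussian. By (F1) and (F3), (H1)–(H2) hold with high probability.

For fixed $\epsilon'>0$, choose $k$ with $k+2\le(1+\epsilon')^k$. By (F3), with high probability $\|G_u^j\|\le3^k(1+\epsilon')^j$ for all $j$. Summing the exponential series, and letting $\epsilon'\to0$ slowly, gives with high probability

$$
\|E_u^L\|\le\exp\{-(a(u)-g(u))rL+o(L)\}\qquad\text{for all }u. \tag{B.3}
$$

To show that this decay is the only substantial loss, we compare products of the $W_i$ with operators on the full Fock space, a model familiar from free probability [17].

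Let $\mathcal H$ be the real Hilbert space with orthonormal basis the words in the letters $0,\dots,m$, including the empty word $\varnothing$. Let $S^{(i)}$ prefix the letter $i$, and put $S_u=\sum_ix_i(u)S^{(i)}$. Then $S_u^*S_{u'}=\langle x(u),x(u')\rangle I$.

Fix a unit vector $v$. For finite combinations of words, define $\operatorname{ev}$ linearly by $\operatorname{ev}(i_1\cdots i_k)=W_{i_1}\cdots W_{i_k}v$. Thus $\operatorname{ev}(S_u\phi)=G_u\operatorname{ev}\phi$.

**Lemma S6.** *Let $\mathcal V$ be a deterministic space of finite combinations of words, invariant under every $S^{(i)*}$, with $\dim\mathcal V=o(d)$. There are numbers $\nu\le1$ tending to one such that, with high probability,*

$$\|\operatorname{ev}\phi\|\ge\nu\|\Gamma_\nu\phi\|\qquad\text{for all }\phi\in\mathcal V,$$

*where $\Gamma_\nu$ multiplies each word of length $k$ by $\nu^k$.*

**Proof.** Put $\mathbf W=[W_0,\dots,W_m]$, and let $q(\phi)\in\mathbb R^{(m+1)d}$ stack the vectors $\operatorname{ev}(S^{(i)*}\phi)$. Then

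$$\operatorname{ev}\phi=\phi_\varnothing v+\mathbf Wq(\phi).$$

Choose a basis $\phi_1,\dots,\phi_N$ of $\mathcal V$ adapted to the filtration by maximal word length. Each $S^{(i)*}\phi_j$ lies in the span of the earlier basis vectors. So $q(\phi_j)$ is determined by $\mathbf Wq(\phi_1),\dots,\mathbf Wq(\phi_{j-1})$.

Orthonormalize the $q(\phi_j)$, and pad to obtain a matrix $X$ with $N$ columns. By (F2), $\mathbf WX$ is a $d\times N$ Gaussian matrix. Since $N=o(d)$, its singular values tend to one and $\|v^\top\mathbf WX\|\to0$. Hence $s_{\min}([v,\mathbf WX])\ge\nu$ with high probability, for some $\nu\to1$. On this event,

$$\|\operatorname{ev}\phi\|^2\ge\nu^2\Big(\phi_\varnothing^2+\sum_i\|\operatorname{ev}(S^{(i)*}\phi)\|^2\Big)\qquad(\phi\in\mathcal V).$$

Induction on the maximal word length completes the proof. ∎

**Lemma S7.** *Let $J=\lfloor L/\log L\rfloor$, $cL\le\tau\le CL$ and $D\ge\lceil2e\tau\rceil$. Let $S=S_u$ and $S'=S_{u'}$ with $u\ne u'$. Suppose that $y_0,\dots,y_{J-1}$ all lie in the range of $S'^J$, or are all multiples of $\varnothing$. Then, uniformly as $L\to\infty$,*

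$$\Big\|\sum_{k<J}S^{J+k}e_D(\tau S)y_k\Big\|\ge e^{\tau-o(L)}\Big(\sum_k\|y_k\|^2\Big)^{1/2}.$$

**Proof.** Normalize so that $\sum\|y_k\|^2=1$, and drop the isometry $S^J$. By (A.2), replacing $D$ by $D_0=\lceil2e\tau\rceil$ changes the left side by at most $\sqrt J$. Write

$$e_{D_0}(\tau w)\sum_kw^ky_k=\sum_{j<D_0+J}w^j\tilde y_j .$$

We first show that $\|\sum_jS^j\tilde y_j\|^2\ge c\sum_j\|\tilde y_j\|^2$. For multiples of $\varnothing$, the summands are orthogonal. Otherwise, let $S'^*S=\varrho I$, where $0<\varrho<1$. Since the $\tilde y_j$ lie in the range of $S'^J$, repeated use of this relation gives

$$\langle S^j\tilde y_j,S^l\tilde y_l\rangle=\varrho^{|j-l|}\langle S'^j\tilde y_j,S'^l\tilde y_l\rangle\qquad(|j-l|\le J).$$

For $|j-l|>J$, both sides are at most $\varrho^J\|\tilde y_j\|\|\tilde y_l\|$ in absolute value. The Toeplitz matrix $(\varrho^{|j-l|})$ has the Poisson kernel as its symbol, so its eigenvalues are at least $(1-\varrho)/(1+\varrho)$. The assertion follows because $(D_0+J)\varrho^J\to0$.

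Next fix a small $\alpha>0$. Every polynomial $q$ of degree less than $J$ satisfies

$$\int_0^\alpha|q(e^{it})|^2dt\ge c(\alpha)^J\int_0^{2\pi}|q(e^{it})|^2dt .$$

To see this, interpolate at the angles $t+k\alpha/J$ for $0\le k<J$. The Lagrange polynomials are bounded on the circle by $(C/\alpha)^J$. Now integrate over $t\in[0,\alpha/J]$.

On this arc, $|e_{D_0}(\tau e^{it})|\ge e^{\tau\cos\alpha}-1$. Parseval's identity, applied coordinatewise, gives

$$\sum_j\|\tilde y_j\|^2\ge(e^{\tau\cos\alpha}-1)^2c(\alpha)^J .$$

Since $J=o(L)$ and $\alpha$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 5.**

**Step (i): failure.** Take an even $K\sim(1-\epsilon/2)\log d/\log L$, and $D=C_1KL$ for a large integer $C_1$. The list in Lemma S1 has at most $C(CL)^K=d^{1-\epsilon/2+o(1)}$ vectors.

Two consecutive blocks have distinct conditions, so their relaxation rates sum to at least $\lambda_1+\lambda_2$. By (B.3), with high probability

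$$(e^{-cD}+\Phi_K)^2\le e^{-(1-\epsilon/2-o(1))\Lambda_*}.$$

Lemma S2 now gives failure for $n\le e^{(1-\epsilon)\Lambda_*}$.

**Step (ii): many directions at the optimal cost.** Let $v$ be a column of $\mathbf C$ of norm at least $b$. We normalize it, which changes only constants. Let $J=\lfloor L/\log L\rfloor$, and let $K$ now be the largest even integer with $J^K\le d/(L\log d)^2$. Then $K\sim\log d/\log L\to\infty$.

Let $u_1,\dots,u_K$ alternate between two distinct conditions $u',u''$ with rates $\lambda_1,\lambda_2$. For $\kappa\in\{J,\dots,2J-1\}^K$, put

$$v_\kappa=G_{u_K}^{\kappa_K}E_{u_K}^L\cdots G_{u_1}^{\kappa_1}E_{u_1}^Lv .$$

We claim that, with high probability, for every unit coefficient vector $\alpha$,

$$
\Big\|\sum_\kappa\alpha_\kappa v_\kappa\Big\|\ge e^{-\Lambda_*/2-o(\Lambda_*)}. \tag{B.4}
$$

Write $E_{u_i}^L=e^{-rLa(u_i)}e^{\tau_iG_{u_i}}$ with $\tau_i=rLg(u_i)$. After removing the scalar factors, we need the lower bound $\exp\{\sum\tau_i-o(KL)\}$.

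Replace each exponential by $e_D$, with $D=C_1KL$. When all $\|G_u\|\le3$, (A.2) shows that the sum changes by at most $\sqrt d\,e^{CKL}2^{-D}\le1$, for large $C_1$. The modified sum is $\operatorname{ev}\phi$, where

$$\phi=\sum_\kappa\alpha_\kappa S_{u_K}^{\kappa_K}e_D(\tau_KS_{u_K})\cdots S_{u_1}^{\kappa_1}e_D(\tau_1S_{u_1})\varnothing .$$

Define $\mathcal U_0=\operatorname{span}\varnothing$ and

$$
\mathcal U_i=\sum_{k=J}^{2J-1}S_{u_i}^ke_D(\tau_iS_{u_i})\,\mathcal U_{i-1},\qquad
\mathcal V=\sum_{i=1}^K\sum_{j=0}^{D+2J}S_{u_i}^j\,\mathcal U_{i-1}.
$$

Then $\phi\in\mathcal U_K\subseteq\mathcal V$, and $\dim\mathcal V\le(D+2J+1)J^K=o(d)$.

The space $\mathcal V$ is invariant under each $S^{(l)*}$. Indeed, $S^{(l)*}S_u$ is a scalar, which handles the generators with $j\ge1$. A generator with $j=0$ is either a multiple of $\varnothing$ or a combination of generators with $j\ge1$ from the preceding level. So Lemma S6 applies.

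Since $\Gamma_\nu S_u=\nu S_u\Gamma_\nu$, the vector $\Gamma_\nu\phi$ has the same form as $\phi$, with $\nu\tau_i$ in place of $\tau_i$ and $\nu^{\sum\kappa_i}\alpha_\kappa$ in place of $\alpha_\kappa$. Apply Lemma S7 a total of $K$ times, starting from the outermost factor. Its range hypothesis holds because each $\kappa_i\ge J$. We obtain

$$\|\operatorname{ev}\phi\|\ge\nu^{1+2JK}\exp\Big\{\nu\sum_i\tau_i-o(KL)\Big\}=\exp\Big\{\sum_i\tau_i-o(KL)\Big\},$$

which proves (B.4).

**Step (iii): the remaining directions.** Since $m\ge2$, some condition $u^*$ has $x(u^*)\notin\operatorname{span}\{x(u'),x(u'')\}$. Hence $A_{u^*}=\bar P+\eta W$ for a fixed $\eta>0$. Here $\bar P$ is a fixed linear combination of $I,G_{u'},G_{u''}$, and $W$ is Gaussian and independent of $(G_{u'},G_{u''})$.

Condition on $G_{u'}$ and $G_{u''}$. They determine $U=\operatorname{span}\{v_\kappa\}$, which has dimension $J^K$ by (B.4). With high probability, $\bar P$ and $B=A_{u'}$ are bounded, and the off-diagonal part of $B$ has squared Frobenius norm at least $cd$. So Lemma S4 applies with $P=A_{u^*}$. Since $d/J^K\le J^2(L\log d)^2$, its parameter is

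$$K'=1+\frac{\log(d/J^K)}{\log2L}=O\Big(1+\frac{\log\log d}{\log L}\Big)=o(K).$$

Also $\log d=o(\Lambda_*)$. Combine Lemma S4 with (B.4), and recall that there are at most $d$ indices $\kappa$. With high probability, every unit $\xi$ admits an index $\kappa$ and a product $w$ with

$$
|\xi^\top wv_\kappa|\ge e^{-\Lambda_*/2-o(\Lambda_*)}. \tag{B.5}
$$

Here $w$ consists of $O(K')$ powers of $A_{u^*}$ and $A_{u'}$, of total degree $O(K'L)$.

**Step (iv): conversion to trials.** The left side of (B.5) has the form in Lemma S5, with three kinds of factor:

- one function proportional to $e^{-rL\zeta}/\psi(\zeta)$, which produces $v$;
- the $K$ functions $\{(\zeta+a(u_i))/g(u_i)\}^{\kappa_i}$;
- one function $\zeta^je^{-rL\zeta}$ for each power in $w$.

The prefactor in Lemma S5 is $\exp\{O(KJ+K'L)\}=e^{o(\Lambda_*)}$. By (B.3) and (H1), the product of the norms $\|E_u^L\|$ is at most $e^{-\Lambda_*/2+o(\Lambda_*)}$.

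Apply the lemma with $D=\lceil\epsilon'\Lambda_*\rceil$ for a fixed $\epsilon'\in(0,1)$. Its second term is then negligible compared with (B.5). Hence, with high probability,

$$\mu_T(\xi)\ge e^{-(1/2+C\epsilon')\Lambda_*}\qquad\text{for all unit }\xi,$$

where $T=\lceil C\Lambda_*\rceil$ and $C$ does not depend on $\epsilon'$.

Since $\log(2L)/L\to0$, Proposition 1 gives recovery from $\exp\{(1+2C\epsilon'+o(1))\Lambda_*\}$ scans. Choosing $\epsilon'$ small in terms of $\epsilon$ completes the proof. ∎
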